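# A short proof of corrected bias and variance formulas for semiparametric multiple kernel estimators of count regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the main theorem of Djerroud, Senga Kiessé and Adjabi, on the bias and variance of a discrete kernel regression estimator with a parametric start. Read as asymptotic equivalences, both of its formulas are false, as an explicit example shows. We prove corrected formulas for a fixed start, a target point of positive probability and any deterministic bandwidths tending to zero, assuming a finite second moment of the residual on the kernel supports. The proof rests on one elementary inequality for weighted averages. It also gives the published formulas with valid error orders, the multiplicative case, and asymptotic normality with a corrected normalization.

**Keywords:** Discrete multivariate kernel; Semiparametric count regression; Ratio estimator; Model diagnostics

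## 1 Introduction

A parametrically guided smoother starts from a parametric curve and estimates a correction to it by a kernel method. The approach was developed for densities by Hjort and Glad (1995), and for regression by Glad (1998) and Martins-Filho et al. (2008). For count regressors, Kokonendji et al. (2009) studied the Nadaraya–Watson estimator with discrete associated kernels, and Abdous et al. (2012) added a multiplicative start. Djerroud, Senga Kiessé and Adjabi (2020), hereafter DSA, treated additive and multiplicative corrections with product kernels.

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)\in\mathbb Z^d\times\mathbb R$. Let $f$ be the probability mass function (pmf) of $\mathbf X$, and write

$$m(\mathbf z)=\mathbb E(Y\mid \mathbf X=\mathbf z)=r_0(\mathbf z)+\delta(\mathbf z),\qquad \sigma^2(\mathbf z)=\operatorname{Var}(Y\mid \mathbf X=\mathbf z),$$

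where $r_0$ is a fixed start function. Theorem 1 of DSA approximates the bias and variance of the resulting estimator of $m(\mathbf x)$, using an undefined sign "$\approx$". If that sign means that the ratio of the two sides tends to one, **the theorem is false and cannot be proved as printed**. We prove a corrected theorem for the same estimator and kernels, with no condition on the rate at which the bandwidths vanish. The printed formulas then follow with error orders that cannot be improved from $O$ to $o$.

The argument of DSA applies discrete Taylor expansions to the numerator and denominator, linearizes their ratio, and computes variances and a covariance. Separate arguments with triangular arrays address normality. Here these steps are replaced by one lemma, applied twice, and the observation that a discrete associated kernel is uniformly close to an indicator function. The only limit theorem needed for normality is the central limit theorem for independent, identically distributed variables.

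The ingredients have earlier sources. The identity behind the lemma is classical in ratio estimation (Hartley and Ross, 1954), and the tail estimate uses Chernoff's method. The closest work in technique is Doukhan and Lang (2009), who bound moments of a ratio by viewing it as a weighted average, in settings that include dependent data. Root-$n$ normality with discrete regressors is also known; see Ouyang et al. (2009) and, for mass points of general designs, Schafgans and Zinde-Walsh (2026). The contribution of this note is the correction and its short derivation, with moment remainders controlled under second moments only.

Section 2 recalls the kernels. Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. The proofs are in the Appendix.

## 2 Discrete multiple associated kernel

Fix a target $\mathbf x\in\mathbb Z^d$ with $f(\mathbf x)>0$, and deterministic bandwidths $h_{jj}=h_{jj}(n)\to0$ for $j=1,\dots,d$. Let $K_j$ be the pmf of an integer-valued variable $\mathcal K_j$ depending on $x_j$ and $h_{jj}$. The usual assumptions on an associated kernel are

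$$K_j(x_j)>0\ \ \text{(A1)},\qquad \mathbb E(\mathcal K_j)\to x_j\ \ \text{(A2)},\qquad V_j:=\operatorname{Var}(\mathcal K_j)\to0\ \ \text{(A3)}.$$

The multiple kernel is $K(\mathbf z)=\prod_jK_j(z_j)$. Its mass away from the target is

$$q=1-K(\mathbf x).$$

For large $n$, every integer other than $x_j$ is at distance at least $1/2$ from $\mathbb E(\mathcal K_j)$. Hence $1-K_j(x_j)\le4V_j$, and $q\le4\sum_jV_j\to0$. Since $K$ is a pmf,

$$|K(\mathbf z)-\mathbb I_{\mathbf z=\mathbf x}|\le q\qquad\text{for all }\mathbf z. \tag{1}$$

We make the moment assumption explicit.

**(B)** The supports of the kernels $K$ lie in a fixed set $\mathbb S$ such that $\mathbb E[\{Y-r_0(\mathbf X)\}^2\,\mathbb I_{\mathbf X\in\mathbb S}]<\infty$.

Both kernel families in DSA have a fixed finite support. For them, (B) asks only for finite conditional second moments on that support, which the calculations of DSA already use. Infinite supports are also allowed. Where $f$ vanishes, $\delta$ may be given arbitrary values.

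**Example 1.** The triangular kernel with arm $a=1$, used in the simulations of DSA, is

$$K_j(x_j\pm1)=\frac{V_j}{2},\qquad K_j(x_j)=1-V_j,\qquad V_j=\frac{2(2^{h_{jj}}-1)}{3\cdot2^{h_{jj}}-2}.$$

## 3 Discrete semiparametric multiple kernel regression

### 3.1 Additive estimator

The additive estimator is $\widehat m_n^{add}(\mathbf x)=r_0(\mathbf x)+\widehat\delta_n(\mathbf x)$, where

$$\widehat\delta_n(\mathbf x)=\frac{\sum_{i=1}^nK(\mathbf X_i)\{Y_i-r_0(\mathbf X_i)\}}{\sum_{i=1}^nK(\mathbf X_i)}$$

and $0/0=0$. Let $\mathbf e_j$ be the $j$th unit vector, and put

$$b_n=\frac{\mathbb E[K(\mathbf X)\{\delta(\mathbf X)-\delta(\mathbf x)\}]}{\mathbb E\{K(\mathbf X)\}},\qquad \rho_n=e^{-nf(\mathbf x)/20}.$$

Constants in $O(\cdot)$ may depend on the distribution, $r_0$, $\mathbf x$ and $\mathbb S$, but not on $n$ or the bandwidths.

**Theorem 1.** *Assume $f(\mathbf x)>0$, (A1)–(A3) and (B). As $n\to\infty$,*

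$$\operatorname{Bias}\{\widehat m_n^{add}(\mathbf x)\}=b_n+O(q/n+\rho_n), \tag{2}$$

$$\operatorname{Var}\{\widehat m_n^{add}(\mathbf x)\}=\frac{\sigma^2(\mathbf x)}{nf(\mathbf x)}+O(q/n+n^{-3/2}). \tag{3}$$

*Moreover, $b_n=O(q)$ and*

$$b_n=\sum_{j=1}^d\sum_{k\ne0}K_j(x_j+k)\,\frac{f(\mathbf x+k\mathbf e_j)}{f(\mathbf x)}\{\delta(\mathbf x+k\mathbf e_j)-\delta(\mathbf x)\}+O(q^2). \tag{4}$$

*Proof.* See the Appendix.

For comparison, the bias and variance printed in Theorem 1 of DSA are

$$B_n^*=\frac12\sum_{j=1}^d\Big\{\delta^{(2)}_{jj}+2\delta_j^{(1)}\frac{f_j^{(1)}}f\Big\}(\mathbf x)\,V_j,\qquad 
V_n^*=\frac{\mathbb E(Y^2\mid\mathbf X=\mathbf x)-f(\mathbf x)m^2(\mathbf x)}{nf(\mathbf x)}\,(1-q)^2.$$

Away from the boundary, their finite differences are

$$g_j^{(1)}(\mathbf x)=\frac{g(\mathbf x+\mathbf e_j)-g(\mathbf x-\mathbf e_j)}2,\qquad g_{jj}^{(2)}(\mathbf x)=\frac{g(\mathbf x+2\mathbf e_j)-2g(\mathbf x)+g(\mathbf x-2\mathbf e_j)}4.$$

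**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\operatorname{Bias}\{\widehat m_n^{add}(\mathbf x)\}=B_n^*+O\Big(\sum_jV_j+\rho_n\Big),$$

$$\operatorname{Var}\{\widehat m_n^{add}(\mathbf x)\}=V_n^*-\frac{m^2(\mathbf x)\{1-f(\mathbf x)\}}{nf(\mathbf x)}+o(1/n).$$

*For the kernel of Example 1, with central first differences,*

$$b_n=\frac12\sum_{j=1}^d\Big\{\frac{\bar f_j}{f}\,\nabla_j^2\delta+2\delta_j^{(1)}\frac{f_j^{(1)}}f\Big\}(\mathbf x)\,V_j+O(q^2), \tag{5}$$

*where $\bar f_j(\mathbf x)=\{f(\mathbf x+\mathbf e_j)+f(\mathbf x-\mathbf e_j)\}/2$ and $\nabla_j^2\delta(\mathbf x)=\delta(\mathbf x+\mathbf e_j)-2\delta(\mathbf x)+\delta(\mathbf x-\mathbf e_j)$.*

Thus $V_n^*$ is accurate up to $O(1/n)$, which is the order of the terms discarded in the derivation of DSA. It is accurate up to $o(1/n)$ if and only if $m(\mathbf x)=0$ or $f(\mathbf x)=1$. For the kernel of Example 1, the printed bias is repaired by replacing $\delta_{jj}^{(2)}$ with $(\bar f_j/f)\nabla_j^2\delta$.

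**Remark 1.** Suppose that $r_0$ does not vanish on $\mathbb S$, and put $\omega=m/r_0$. The multiplicative estimator is $\widehat m_n^{mult}(\mathbf x)=r_0(\mathbf x)\widehat\omega_n(\mathbf x)$, where $\widehat\omega_n$ is the estimator $\widehat\delta_n$ computed with response $Y/r_0(\mathbf X)$ and start zero. Replace (B) by the same condition for this response and start, and call it (B′). Let $b_n^\omega$ be $b_n$ with $\omega$ in place of $\delta$. Theorem 1 then shows that $\widehat m_n^{mult}(\mathbf x)$ has bias $r_0(\mathbf x)b_n^\omega+O(q/n+\rho_n)$ and variance (3).

### 3.2 Model diagnostics

The following statements replace Theorems 2 and 3 of DSA. Their normalization is $\sqrt n$, whereas DSA use $\sqrt n/\prod_jh_{jj}$.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\sqrt n\,\{\widehat\delta_n(\mathbf x)-\delta(\mathbf x)-b_n\}\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma^2(\mathbf x)}{f(\mathbf x)}\Big).$$

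*The term $b_n$ may be omitted if $\sqrt n\,q\to0$ or if $\delta$ is constant on $\mathbb S$.*

**Theorem 3.** *Assume $f(\mathbf x)>0$, (A1)–(A3) and (B′), with $r_0$ nonvanishing on $\mathbb S$. Then*

$$\sqrt n\,\{\widehat\omega_n(\mathbf x)-\omega(\mathbf x)-b_n^\omega\}\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma^2(\mathbf x)}{r_0^2(\mathbf x)f(\mathbf x)}\Big).$$

*The term $b_n^\omega$ may be omitted if $\sqrt n\,q\to0$ or if $\omega$ is constant on $\mathbb S$.*

*Proofs.* See the Appendix.

In particular, if $m=r_0$ on $\mathbb S$ and $\sigma(\mathbf x)>0$, then under the respective assumptions the statistics

$$\frac{\sqrt{nf(\mathbf x)}\;\widehat\delta_n(\mathbf x)}{\sigma(\mathbf x)}\qquad\text{and}\qquad\frac{\sqrt{nf(\mathbf x)}\;r_0(\mathbf x)\{\widehat\omega_n(\mathbf x)-1\}}{\sigma(\mathbf x)}$$

are asymptotically standard normal. The diagnostics of DSA are standardized with $V_n^*$. Their limiting variance is therefore $\sigma^2/\{\sigma^2+(1-f)m^2\}$ at $\mathbf x$, which is below one unless $m(\mathbf x)=0$ or $f(\mathbf x)=1$.

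## 4 A counterexample

Take $d=1$, $X\sim\text{Binomial}(4,1/2)$, $x=2$ and $r_0\equiv1$. Let

$$Y=1+(X-2)^2+\varepsilon,$$

where $\varepsilon=\pm1$ with equal probabilities, independently of $X$. Use the kernel of Example 1 with $h=1/n$, so that $q=V_1\sim2(\log2)/n$. At $x=2$,

$$f=\tfrac38,\quad \bar f_1=\tfrac14,\quad m=\sigma^2=1,\quad \delta=\delta_1^{(1)}=0,\quad \delta_{11}^{(2)}=\nabla_1^2\delta=2.$$

Equations (2), (3) and (5) give the following leading terms.

| | True value | Formula of DSA |
|---|---|---|
| Bias | $\frac23V_1$ | $V_1$ |
| Variance | $\dfrac{8}{3n}$ | $\dfrac{13}{3n}$ |

Neither printed formula is an asymptotic equivalent, and the errors $O(\sum_jV_j+\rho_n)$ and $O(1/n)$ found in Corollary 1 are attained. Using second differences of step one in $B_n^*$ would not help, since the two differences agree here.

By Theorems 2 and 3, both $\sqrt n\,\widehat\delta_n(2)$ and $\sqrt n\,\{\widehat\omega_n(2)-1\}$ converge to $\mathcal N(0,8/3)$. After division by $h$, their absolute values tend to infinity in probability. Hence the normality statements of DSA also fail, for a kernel that they list as admissible.

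## 5 Concluding remarks

On a lattice, the kernel concentrates because its mass away from the target vanishes, while the distance to neighbouring points stays fixed. A Taylor remainder is then generally of the same order as the terms retained, and the bias is given by the sum (4). To first order, the variance is that of the mean of the responses observed at $\mathbf x$. As in the main theorem of DSA, the start is fixed throughout. Estimated starts and data-driven bandwidths are not covered.

## Appendix

Write $\|Z\|=(\mathbb EZ^2)^{1/2}$.

**Lemma.** *Let $(W_i,U_i)$, $i=1,\dots,n$, be independent copies of $(W,U)$, where $0\le W\le1$, $p=\mathbb EW>0$ and $\|U\|<\infty$. Put*

$$S=\sum_iW_i,\quad R=\frac1S\sum_iW_iU_i,\quad\theta=\frac{\mathbb E(WU)}p,\quad\xi_i=W_i(U_i-\theta),\quad L=\frac1{np}\sum_i\xi_i,$$

*with $R=0$ when $S=0$. Then $\mathbb EL=0$ and*

$$\|R-\theta-L\|\le\frac{4\|\xi_1\|}{np^2}+\big(\sqrt{2n}\,\|U\|+|\theta|\big)e^{-np/16}. \tag{6}$$

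*Proof.* The $\xi_i$ are centred by the choice of $\theta$. Let $D=S/(np)$ and $A=\{D<1/2\}$. We have $(R-\theta)D=L$, also when $S=0$, so $R-\theta-L=(R-\theta)(1-D)$. Outside $A$ we have $|R-\theta|\le2|L|$, and on $A$ we have $|1-D|\le1$. Therefore

$$|R-\theta-L|\le2|L(1-D)|+(|R|+|\theta|)\,\mathbb I_A. \tag{7}$$

For the first term, put $\eta_i=p-W_i$, which is centred and bounded by one in absolute value. Then

$$\|L(1-D)\|^2=(np)^{-4}\sum_{i,j,k,l}\mathbb E(\xi_i\xi_j\eta_k\eta_l).$$

A summand vanishes if some index occurs only once. At most $3n^2$ summands remain, each at most $\|\xi_1\|^2$. Hence $2\|L(1-D)\|\le4\|\xi_1\|/(np^2)$.

For the second term, convexity gives $\mathbb Ee^{-W}\le1-(1-e^{-1})p\le e^{-5p/8}$. Also $\mathbb I_A\le e^{np/2-S}$, and $R^2\le\sum_iU_i^2$ because $R$ is zero or an average of the $U_i$. By independence,

$$\Pr(A)\le e^{-np/8},\qquad \mathbb E(R^2\mathbb I_A)\le n\|U\|^2e^{np/2-5(n-1)p/8}\le2n\|U\|^2e^{-np/8}.$$

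Taking norms in (7) proves (6). ■

### Proof of Theorem 1

Put

$$W=K(\mathbf X),\quad I=\mathbb I_{\mathbf X=\mathbf x},\quad U=\{Y-r_0(\mathbf X)\}\mathbb I_{\mathbf X\in\mathbb S},\quad U^\circ=\mathbb E(U\mid\mathbf X),$$

and let $\epsilon=U-U^\circ$ and $\Delta=U^\circ-\delta(\mathbf x)$. By (B), $U$, $U^\circ$, $\epsilon$ and $\Delta$ are square integrable, and they do not depend on $n$.

We apply the Lemma to $(W,U)$, for which $R=\widehat\delta_n(\mathbf x)$, and to $(W,U^\circ)$, whose quantities we mark with a circle. Both pairs have $\theta=\delta(\mathbf x)+b_n$.

By (1), $|W-I|\le q$. Since $I\Delta=0$, this gives

$$|p-f(\mathbf x)|\le q,\qquad\|W\Delta\|\le q\|\Delta\|,\qquad b_n=\mathbb E(W\Delta)/p=O(q).$$

As $\xi^\circ=W(\Delta-b_n)$ and $\xi=\xi^\circ+W\epsilon$, it follows that

$$\|\xi^\circ\|=O(q),\qquad\|\xi-I\epsilon\|=O(q). \tag{8}$$

Since $p\to f(\mathbf x)$, the last term of (6) is $O(\rho_n)$ for both pairs.

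*Bias.* We have $\mathbb E(R\mid\mathbf X_1,\dots,\mathbf X_n)=R^\circ$ and $\mathbb EL^\circ=0$. By (6) and (8),

$$|\mathbb ER-\theta|\le\|R^\circ-\theta-L^\circ\|=O(q/n+\rho_n),$$

which is (2).

*Variance.* Let

$$Z_n=\frac1{\sqrt n\,f(\mathbf x)}\sum_{i=1}^nI_i\epsilon_i,\qquad\text{so that}\qquad\operatorname{Var}(Z_n)=\frac{\sigma^2(\mathbf x)}{f(\mathbf x)}.$$

The variables $\xi_i/p-I_i\epsilon_i/f(\mathbf x)$ are independent and centred, with norm $O(q)$ by (8). Thus $\|\sqrt nL-Z_n\|=O(q)$, and (6) gives

$$\|\sqrt n(R-\theta)-Z_n\|=O(q+n^{-1/2}). \tag{9}$$

The standard deviations of $\sqrt nR$ and $Z_n$ differ by at most this norm. Squaring gives (3).

*Expansion of $b_n$.* We have $pb_n=\sum_{\mathbf z\ne\mathbf x}K(\mathbf z)g(\mathbf z)$, where $g(\mathbf z)=f(\mathbf z)\{\delta(\mathbf z)-\delta(\mathbf x)\}$ is absolutely summable on $\mathbb S$. For $k\neq0$, $K_j(x_j+k)\le q$. Therefore $K(\mathbf z)\le q^2$ if $\mathbf z$ differs from $\mathbf x$ in two or more coordinates.

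Every other point is of the form $\mathbf x+k\mathbf e_j$ with $k\ne0$, and

$$(1-q)K_j(x_j+k)\le K(\mathbf x+k\mathbf e_j)\le K_j(x_j+k).$$

Such a point lies in $\mathbb S$ whenever $K_j(x_j+k)>0$. Replacing $K(\mathbf x+k\mathbf e_j)$ by $K_j(x_j+k)$ changes the sum by $O(q^2)$. Dividing by $p=f(\mathbf x)+O(q)$ gives (4). ■

### Proof of Corollary 1

Both $B_n^*$ and $q$ are $O(\sum_jV_j)$, so the first claim follows from (2) and $b_n=O(q)$. The second follows from (3), $q\to0$ and $\mathbb E(Y^2\mid\mathbf X=\mathbf x)=\sigma^2(\mathbf x)+m^2(\mathbf x)$.

For (5), put $f_\pm=f(\mathbf x\pm\mathbf e_j)$ and $\Delta_\pm=\delta(\mathbf x\pm\mathbf e_j)-\delta(\mathbf x)$. In (4), use $K_j(x_j\pm1)=V_j/2$ and the identity

$$f_+\Delta_++f_-\Delta_-=\tfrac12(f_++f_-)(\Delta_++\Delta_-)+\tfrac12(f_+-f_-)(\Delta_+-\Delta_-).\qquad■$$

### Proofs of Theorems 2 and 3

The summands $I_i\epsilon_i$ of $Z_n$ form a fixed sequence of independent, identically distributed, centred variables with finite variance. The central limit theorem and (9) give Theorem 2. Its last assertion holds because $b_n=O(q)$, and $b_n=0$ when $\delta$ is constant on $\mathbb S$. Theorem 3 is Theorem 2 with response $Y/r_0(\mathbf X)$ and start zero. ■
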